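\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathbb I[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mcal}{\mathsf{MCal}}
\newcommand{\smcal}{\mathsf{SMCal}}
\newcommand{\oal}{\mathsf{OAL}}

\title{Swap Multicalibration of Many Elicitable Properties\\ from One Forecast}
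\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Luo, Senapati and Sharan \cite{HLSS} showed that an elicitable property with a Lipschitz identification function can be swap multicalibrated online with $\ell_2$ error $\tO(T^{1/3})$. Their forecaster is told which property matters. A forecaster that publishes a distribution is not: each user reads off the statistic that they need. We ask what it costs to make every such reading swap multicalibrated.

For the class of all Lipschitz, strongly monotone identification functions, we determine the minimax rate up to logarithmic factors. It is $T^{1/2}$ for arbitrary labels in $[0,1]$, $T^{2/5}$ for labels with bounded densities, and $T^{\max\{1/3,\,2/(5+2\beta)\}}$ for labels with $\beta$-H\"older densities. Thus one forecast serves the whole class at the single-property rate exactly when $\beta\ge\frac12$. The lower bounds hold already for ordinary multicalibration and oblivious adversaries. We also show that all Lipschitz M-estimators and ratios of expectations can be served together at rate $\tO(T^{1/3})$ with no assumption on the labels. The upper bounds apply to every hypothesis class with a square-root-regret online agnostic learner. They are statistical: the algorithms do not run in polynomial time in general.
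\end{abstract}

\section{Introduction}
Forecasts of rainfall, demand or financial loss are often published as probability distributions. One user takes the mean, another a quantile, and a third the minimizer of a private loss function. Each would like their own number to be calibrated, that is, correct on the rounds where it takes a given value. Multicalibration \cite{HKRR} asks for this on many subpopulations at once, and swap multicalibration \cite{GKR} lets the subpopulation depend on the predicted value. Under mild conditions, the statistics that admit such guarantees are the elicitable ones \cite{NR}.

Running a separate algorithm for each statistic does not solve the publisher's problem. The statistics may be unknown, and the separate predictions need not be the statistics of any one distribution. This paper measures the cost of requiring that they are.

\subsection{Online Swap Multicalibration of One Property}
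A property $\Gamma$ maps distributions on $[0,1]$ to $[0,1]$. We specify it by an identification function $V:[0,1]^2\to[-1,1]$: the value $\Gamma(Y)$ is the point at which $V(p,Y):=\E_{y\sim Y}V(p,y)$ changes sign. For example, $p-y$ identifies the mean and $\ind{y\le p}-q$ identifies the $q$-th quantile. Given contexts $x_t\in\cX$, predictions $p_t$, labels $y_t$ and a class $\cF\subseteq[-1,1]^{\cX}$, let $n_p=|\{t\le T:p_t=p\}|$. Following \cite{HLSS}, define
\[
\smcal_{\Gamma,r}(\cF)=\sum_{p:\,n_p>0}n_p\sup_{f\in\cF}\Big|\frac1{n_p}\sum_{t:\,p_t=p}f(x_t)V(p,y_t)\Big|^r .
\]
The multicalibration error $\mcal_{\Gamma,r}(\cF)\le\smcal_{\Gamma,r}(\cF)$ has the supremum outside the sum. For both notions, Cauchy--Schwarz shows that the square of the $\ell_1$ error is at most $T$ times the $\ell_2$ error.

\subsection{One Forecast for Many Properties}
In our setting the forecaster announces a distribution $Q_t$ and never learns $\Gamma$. As in \cite{HLSS}, predictions lie on a grid $z_i=i/N$, $i\in[N]$, whose size the forecaster chooses. A user obtains $p_t$ by rounding $\Gamma(Q_t)$ in one of two ways.
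\begin{itemize}
\item \emph{Hard rounding} takes the smallest $z_i\ge\Gamma(Q_t)$.
\item \emph{Soft rounding} uses private coins to take $z_i$ with probability $w_i(\Gamma(Q_t))$, where
\[w_i(\gamma)=e^{-N|z_i-\gamma|}\Big/\sum_{j\in[N]}e^{-N|z_j-\gamma|}.\]
\end{itemize}
Both rules move $\Gamma(Q_t)$ by $\cO(1/N)$ in root mean square.

\begin{definition}[Regular properties]
For $\lambda>0$, the class $\cV_\lambda$ consists of all $V$ that are $1$-Lipschitz in each argument and satisfy $V(0,y)\le0\le V(1,y)$ and $V(p',y)-V(p,y)\ge\lambda(p'-p)$ for all $y$ and $p'\ge p$.
\end{definition}
Such a $V$ is the derivative of a smooth, strongly convex loss, which elicits $\Gamma$. After scaling, means, raw moments and expectiles are regular. The rate turns out to depend on how smooth the label distributions are, which we measure on the following scale.

\begin{definition}[Label classes]
Fix $\rho\ge2$. For $\beta\in[-\frac12,0]$, let $\cP_\beta$ be the distributions $Y$ on $[0,1]$ with $Y(I)\le\rho|I|^{1+2\beta}$ for every interval $I$ of positive length. For $\beta\in(0,1]$, let $\cP_\beta$ be the distributions with a density $g$ satisfying $|g(y)-g(y')|\le\rho|y-y'|^\beta$.
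\end{definition}
Thus $\cP_{-1/2}$ contains every distribution. Membership in $\cP_0$ is the bounded density assumption used for quantiles in \cite{HLSS}.

\subsection{Related Work}
For a single property that is known in advance:
\begin{itemize}
\item Hu, Luo, Senapati and Sharan \cite{HLSS} achieve $\smcal_{\Gamma,2}(\cF)=\tO(T^{1/3})$ with an online agnostic learner, improving on \cite{NR,GJRR}.
\item Collina, Lu, Noarov and Roth \cite{CLNRa} prove an $\tilde\Omega(T^{2/3})$ lower bound on the $\ell_1$ error for the mean, so the exponent $1/3$ is optimal. They give batch lower bounds for other properties in \cite{CLNRb}.
\item Hu, Schneider and Wu \cite{HSW} obtain $\tO(\sqrt T)$ for a different error, the swap regret of a given convex Lipschitz loss.
\end{itemize}
For forecasts with many users:
\begin{itemize}
\item Calibration of the whole distribution implies calibration of its identifiable properties \cite{GR,DFW}. However, binning a $d$-dimensional forecast gives $\ell_1$ error of order $T^{(d+1)/(d+2)}$ \cite{FP}, which deteriorates as the label space is refined. Marx, Kuleshov and Ermon \cite{MKE} enforce prescribed calibration conditions on distributional forecasts by approachability.
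\item Noarov, Ramalingam, Roth and Xie \cite{NRRX} make vector forecasts unbiased on any finite list of events. This yields swap regret bounds for all downstream agents \cite{RS}; see also \cite{Riv}.
\item The closest work is that of Lu, Roth and Shi \cite{LRS}, who treat contexts and nonlinear Lipschitz losses and obtain polynomial rates for decision swap regret. They bound the bias on the $n$ rounds of each action by roughly $\sqrt{n\log|\mathcal L|}$, where $\mathcal L$ is a finite family of losses.
\end{itemize}
To our knowledge, these works do not determine the optimal multicalibration rate for a rich family of properties, or show that it can be polynomially worse than the rate for one property. This leaves the following question.
\begin{center}
\emph{When can one distributional forecast be swap multicalibrated for all properties\\ at the rate achievable for a single known property?}
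\end{center}

\subsection{Contributions}
We answer the question for regular properties and every class $\cP_\beta$. We access $\cF$ through the same oracle as \cite{HLSS}.

\begin{definition}[Online agnostic learner \cite{BPS}]\label{def:oal}
An online agnostic learner $\oal$ with constant $C\ge1$ is a deterministic algorithm that in each round sees $x_t$, outputs $q_t\in[-1,1]$, and then sees $\kappa_t\in[-1,1]$. On every sequence of length $n\le T$ it guarantees
$\sup_{f\in\cF}\sum_{t\le n}f(x_t)\kappa_t\le\sum_{t\le n}q_t\kappa_t+C\sqrt n$.
\end{definition}
A finite class has $C=\cO(\sqrt{\log 2|\cF|})$, and linear functions on the unit ball have $C=\cO(1)$. Our main result involves the exponent
\[
E(\beta)=\max\Big\{\frac13,\ \frac2{5+2\beta}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $\beta\in[-\frac12,1]$, $\lambda\in(0,\frac14]$, and $\rho$ larger than an absolute constant.
\begin{enumerate}
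\item[(a)] Suppose $\cF$ has an $\oal$ with constant $C$. There are a forecaster and a grid size such that, for every $V\in\cV_\lambda$ and every adaptive adversary with label distributions in $\cP_\beta$, soft rounding gives
\[\smcal_{\Gamma,2}(\cF)=\tO\Big(T^{E(\beta)}+T^{1/3}\big(C^2+\log\tfrac1\delta\big)\Big)\]
with probability at least $1-\delta$.
\item[(b)] For all large $T$ there is a class $\cF$ of at most $T$ functions with the following property. For every forecaster, grid size and choice of hard or soft rounding, some $V\in\cV_\lambda$ and some oblivious adversary with label distributions in $\cP_\beta$ force
\[\E\,\mcal_{\Gamma,1}(\cF)=\Omega\Big(\frac{T^{(1+E(\beta))/2}}{\log^{3/2}T}\Big),\qquad
\E\,\mcal_{\Gamma,2}(\cF)=\Omega\Big(\frac{T^{E(\beta)}}{\log^3T}\Big).\]
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Properties served & Label distributions & $\ell_2$ error & Reference\\
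\midrule
One, Lipschitz and known & Arbitrary & $T^{1/3}$ & \cite{HLSS,CLNRa}\\
\midrule
All Lipschitz M-estimators & Arbitrary & $T^{1/3}$ & Theorem~\ref{thm:dim}\\
All regular & Arbitrary & $T^{1/2}$ & Theorem~\ref{thm:main}\\
All regular & Bounded density & $T^{2/5}$ & Theorem~\ref{thm:main}\\
All regular & $\beta$-H\"older density, $\beta<\frac12$ & $T^{2/(5+2\beta)}$ & Theorem~\ref{thm:main}\\
All regular & $\beta$-H\"older density, $\beta\ge\frac12$ & $T^{1/3}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Worst-case minimax rates, up to logarithmic factors, for classes $\cF$ of polynomial size.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} lists the main cases. Our second result uses hard rounding, needs no monotonicity, and covers quantiles.

\begin{assumption}\label{ass:family}
The family $\cV$ of identification functions satisfies one of the following.
\begin{enumerate}
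\item[(i)] Every $V\in\cV$ is $1$-Lipschitz in each argument. The labels are arbitrary.
\item[(ii)] The label distributions lie in $\cP_0$. For every $V\in\cV$, each $V(p,\cdot)$ has total variation at most $1$, and $V(\cdot,Y)$ is $\rho$-Lipschitz for all $Y\in\cP_0$.
\end{enumerate}
\end{assumption}
Let $A^V\in\R^{N\times N}$ have entries $A^V_{ik}=N\int_{(k-1)/N}^{k/N}V(z_i,y)\,dy$. Let $d_N(\cV)$ be the dimension of the span of $\{A^V:V\in\cV\}$.

\begin{theorem}\label{thm:dim}
Suppose Assumption~\ref{ass:family} holds, $\cF$ has an $\oal$ with constant $C$, and $N\le T$. There is a forecaster such that, with probability at least $1-\delta$, hard rounding gives
\[\sup_{V\in\cV}\smcal_{\Gamma,2}(\cF)=\cO\Big(\frac{\rho^2T}{N^2}+N(C^2+\log T)+d_N(\cV)\log T+\log\frac1\delta\Big).\]
\end{theorem}
For constant $\rho$ and polylogarithmic $C$, this has the following consequences.
\begin{itemize}
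\item M-estimators, $V(p,y)=\psi(p-y)$, have Toeplitz matrices, so $d_N<2N$. Ratios of expectations, $V(p,y)=p\,v(y)-u(y)$, have $d_N\le2N$. One forecast therefore serves all of those allowed by Assumption~\ref{ass:family} with error $\tO(T^{1/3})$. Under (ii) this includes all quantiles and expectiles.
\item Since $d_N\le N^2$, the choice $N\approx T^{1/4}$ serves every property allowed by Assumption~\ref{ass:family} with error $\tO(\sqrt T)$. Under (i), this is optimal by Theorem~\ref{thm:main}(b).
\end{itemize}

\begin{remark}
For finite $\cF$, and users willing to replace their property by an element of a cover, a $\sqrt T$ upper bound is within reach of the methods of \cite{NRRX,LRS}. The main new content here is the lower bound and the upper bounds with exponents below $1/2$.
\end{remark}

\section{Technical Overview}
This section is informal. The proofs are in Sections~\ref{sec:alg} and~\ref{sec:lower}.

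\subsection{Warm up: paying for the family once}
The analysis in \cite{HLSS} bounds the bias of bucket $i$ by $\tO(\sqrt{n_i}+n_i/N)$. A union bound over $e^H$ properties multiplies the first term by $\sqrt H$, and gives $\ell_2$ error $NH+T/N^2$. This charges for the choice of property in every bucket. We instead let one gambler bet on all $N$ buckets of a property, and keep the total wealth of the gamblers bounded, as in defensive forecasting \cite{VS}. The error becomes $N+H+T/N^2$. A family with $H=\tO(N)$ is then free.

\subsection{Where the exponent comes from}
Cut the unit square into $L\times L$ cells. A Lipschitz $V$ can carry an independent bump of height $1/L$ in each cell. A $\beta$-H\"older density can oscillate by $L^{-\beta}$ across the $L$ cells of a row. After square-root cancellation, $L^2$ independent signs are each visible in $V(p,Y)$ at size $\Delta=L^{-3/2-\beta}$. Learning $L^2$ numbers to this accuracy takes $L^2/\Delta^2$ rounds. Setting this equal to $T$ gives $T\Delta^2=T^{2/(5+2\beta)}$.

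For the upper bound we show that there is no richer structure when $\beta\le\frac12$. The values $\Gamma(Q_1),\Gamma(Q_2),\dots$ can be tracked online to accuracy $\Delta$ from $\tO(L^2)$ bits of advice.

\subsection{Why one distribution costs more than separate predictions}
We use properties whose true values are known, increasing functions of the context. Each is easy to predict alone, and multicalibration forces each to be predicted accurately. The difficulty is that all the predictions come from the same $Q_t$. One family of properties forces $Q_t$ to contain an oscillation that identifies the context. Once it does, being accurate for one more property requires knowing a perturbation of the label mean that is too small to learn.

\begin{remark}[Efficiency]
Our algorithm enumerates covers whose size is in general exponential in a power of $T$. Unlike \cite{HLSS}, we do not claim oracle efficiency.
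\end{remark}
\begin{remark}[Rounding]
Some restriction on users is needed, since a user who ignores $Q_t$ can run the algorithm of \cite{HLSS}. The core of the lower bound, Proposition~\ref{prop:core}, concerns $\Gamma(Q_t)$ itself and involves no rounding. For $\beta>-\frac12$, we do not know whether Theorem~\ref{thm:main}(a) holds with hard rounding or with $\lambda=0$.
\end{remark}

\section{Preliminaries}
\paragraph{Notation.} We take $T\ge3$ and $N\le T$. The notation $\tO$ hides powers of $\log T$ and factors depending on $\lambda$ and $\rho$. For a function $h$ and a distribution $Q$, write $\ip hQ=\E_{y\sim Q}h(y)$. The $k$-th \emph{cell} is $[\frac{k-1}N,\frac kN)$, with the last cell closed, and $k_t$ is the cell of $y_t$. A \emph{histogram} is a distribution that is uniform within each cell. We identify it with its vector of cell masses in $\R^N$. For a histogram $Q$ we have $V(z_i,Q)=\ip{A^V_i}Q$, where $A^V_i$ is row $i$ of $A^V$.

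\subsection{Property Elicitation}
We say that $V$ \emph{identifies} $\Gamma$ if, for every $Q$ with a density, $V(p,Q)$ is negative for $p<\Gamma(Q)$, zero at $p=\Gamma(Q)$, and nonnegative for $p>\Gamma(Q)$. If $V\in\cV_\lambda$, then $V(\cdot,Q)$ has a unique root $\Gamma(Q)$ for every distribution $Q$, and
\begin{equation}\label{eq:slope}
\lambda|p-\Gamma(Q)|\le\operatorname{sign}(p-\Gamma(Q))\,V(p,Q)\le|p-\Gamma(Q)|.
\end{equation}

\subsection{Problem Setting}
In round $t$ the adversary chooses $x_t$ and a label distribution $Y_t$, and reveals $x_t$. The forecaster announces a random distribution. Then $y_t\sim Y_t$ is drawn independently of that announcement and revealed. An adaptive adversary may use everything that happened before round $t$. An oblivious adversary fixes all $(x_t,Y_t)$ in advance. The forecaster knows the label class and the family of properties, but sees neither the user's property nor the user's predictions.

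In the upper bounds we assume that $\cF$ contains the constant $1$. Adding it raises $C$ by $\cO(1)$, by running multiplicative weights over $\oal$ and that constant.

\subsection{Regret Minimization}
We need a learner whose regret scales with a total weight.

\begin{lemma}[Weighted learner]\label{lem:weighted}
Suppose that each $\kappa_t$ is revealed together with a weight $\omega_t\in[|\kappa_t|,1]$. There is a deterministic learner with outputs $q_t\in[-1,1]$ such that
\[\sup_{f\in\cF}\sum_{t\le T}f(x_t)\kappa_t\le\sum_{t\le T}q_t\kappa_t+C\Big(\sum_{t\le T}\omega_t\Big)^{1/2}.\]
\end{lemma}
\begin{proof}
Fix the sequence. Independently for each $t$, pass $(x_t,\kappa_t/\omega_t)$ to $\oal$ with probability $\omega_t$. Let $q_t$ be the expected output of this copy on $x_t$, averaged over the coins of earlier rounds. It depends only on $x_t$ and the past. For each fixed $f$, take expectations in Definition~\ref{def:oal} and use concavity of the square root.
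\end{proof}

\section{Algorithm}\label{sec:alg}
We first give an algorithm that satisfies any finite set of auditors. The two upper bounds then follow from two choices of auditors.

\subsection{Forecasting Against a Finite Set of Auditors}
Let $\cK$ be a compact convex set of histograms that contains the cell-mass vector of every permitted $Y_t$. In each round the algorithm produces $Q_t\in\cK$ and a seed $U_t\in[0,1]^N$. An \emph{auditor} $a$ maps the past and a candidate pair $(Q,U)$ to a vector $g^a_t(Q,U)\in\R^N$ of $\ell_1$ norm at most $1$. We write $g_t^a=g^a_t(Q_t,U_t)$.

Let $\xi_m(Q,k)=\ind{k\le m}-\sum_{k'\le m}Q_{k'}$ and $\xi_{t,m}=\xi_m(Q_t,k_t)$. For any sequence $g=(g_t)$ in $\R^N$ put
\[
D_i(g)=\max_{m\in[N]}\sup_{f\in\cF}\Big|\sum_tg_{t,i}f(x_t)\xi_{t,m}\Big|,\qquad \nu_i(g)=\sum_t|g_{t,i}|.
\]
Each $D_i$ is a seminorm, and $D_i(g)\le\nu_i(g)$.

Fix a finite set $\cA$ of auditors with a positive prior $\pi$. As in \cite{HLSS}, we keep separate learners for each bucket and sign. There is one weighted learner for each $(a,i,m,\sigma)\in\cA\times[N]^2\times\{\pm1\}$, with output $q_t^{a,i,m,\sigma}$. A \emph{bet} $b$ consists of an auditor $a$ and, for every $i\in[N]$, a choice of $m_i\in[N]$, $\sigma_i\in\{\pm1\}$ and $\eta_i\in\{2^{-l}:0\le l\le\lceil\log_2T\rceil\}$. The initial wealths $W_0^b$ divide $\pi_a$ equally among the bets with auditor $a$. With $g=g_t^a(Q,U)$, the multiplier of $b$ is
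\[
G_t^b(Q,U,k)=\exp\Big(\sum_i\eta_i\sigma_ig_i\,q_t^{a,i,m_i,\sigma_i}\,\xi_{m_i}(Q,k)-\frac12\sum_i\eta_i^2|g_i|\Big).
\]
Algorithm~\ref{alg:main} hedges against the bets by running a no-regret algorithm inside each round. This device is standard; see \cite{NRRX,FP}.

\begin{algorithm}[ht]
\caption{Distributional Forecasting Against Auditors}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$ and query all weighted learners.
\STATE Define $\Phi_t(Q,U)\in\R^N$ by $\Phi_t(Q,U)_k=\sum_bW_{t-1}^bG_t^b(Q,U,k)\big/\sum_bW^b_{t-1}$.
\STATE Take any $Q^1\in\cK$. For $j=1,\dots,S:=16NT^2$, draw a fresh uniform $U^j\in[0,1]^N$ and let $Q^{j+1}$ be the Euclidean projection onto $\cK$ of $Q^j+\Phi_t(Q^j,U^j)/(8NT)$.
\STATE Output $(Q_t,U_t)=(Q^j,U^j)$ for a uniform $j\in[S]$.
\STATE Observe $y_t$ and set $W_t^b=W_{t-1}^bG_t^b(Q_t,U_t,k_t)$.
\STATE Give learner $(a,i,m,\sigma)$ the outcome $\sigma g^a_{t,i}\xi_{t,m}$ with weight $|g^a_{t,i}|$.
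\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $U^j$ is independent of $Q^j$, the seed $U_t$ is uniform given the past and $Q_t$.

\begin{proposition}\label{prop:wealth}
Algorithm~\ref{alg:main} satisfies $\E\sum_bW_T^b\le e$.
\end{proposition}
\begin{proof}
The first sum in the exponent of $G_t^b$ has mean zero under $k\sim Q$. Its absolute value is at most $c=\sum_i\eta_i|g_i|\le1$, and $c^2\le\sum_i\eta_i^2|g_i|$ by Cauchy--Schwarz. Hoeffding's lemma therefore gives $\ip{\Phi_t(Q,U)}Q\le1$. Also $\|\Phi_t(Q,U)\|_2^2\le e^2N$.

Line 4 is projected gradient ascent on a set of squared diameter at most $2$. With step $\eta=1/(8NT)$, its regret is at most $1/\eta+\eta e^2NS/2\le S/T$ \cite{Zin}. Hence
\[\frac1S\sum_{j\le S}\ip{\Phi_t(Q^j,U^j)}Y\le1+\frac1T\qquad\text{for all }Y\in\cK.\]
Take $Y$ to be the cell-mass vector of $Y_t$. The conditional expectation of the total wealth then grows by a factor of at most $1+1/T$ in each round.
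\end{proof}

\begin{lemma}\label{lem:audit}
With probability at least $1-\delta$, every $a\in\cA$ satisfies
\[\sum_{i\in[N]}\frac{D_i(g^a)^2}{1+\nu_i(g^a)}=\cO\Big(N(C^2+\log T)+\log\frac1{\pi_a\delta}\Big).\]
\end{lemma}
\begin{proof}
By Markov's inequality, with probability at least $1-\delta$ every bet has $W_T^b\le e/\delta$. Fix $a$, write $\nu_i=\nu_i(g^a)$, and let
\[Z_i=\max_{m,\sigma}\sum_t\sigma g^a_{t,i}\,q_t^{a,i,m,\sigma}\xi_{t,m}.\]
We have $0\le Z_i\le\nu_i$, where the first inequality holds because $\xi_{t,N}=0$. Lemma~\ref{lem:weighted} gives $D_i(g^a)\le Z_i+C\sqrt{\nu_i}$. Consider the bets that use a maximizing pair $(m,\sigma)$ for each $i$. For every choice of the $\eta_i$, their wealth bound gives
\[\sum_i\big(\eta_iZ_i-\tfrac12\eta_i^2\nu_i\big)\le\log\frac e{\pi_a\delta}+\cO(N\log T).\]
Let $\eta_i^*=Z_i/(1+\nu_i)<1$. If $\eta^*_i\ge1/T$, choose $\eta_i\in(\eta_i^*/2,\eta_i^*]$. The $i$-th summand is then at least $Z_i^2/(4(1+\nu_i))$. Otherwise choose the smallest $\eta_i$. The summand is then at least $-1/T$, while $Z_i^2/(1+\nu_i)\le2/T$. So $\sum_iZ_i^2/(1+\nu_i)=\cO(\log\frac1{\pi_a\delta}+N\log T)$, and the lemma follows.
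\end{proof}

The next lemma turns bounds on $D_i$ into bounds on calibration bias.

\begin{lemma}\label{lem:transfer}
Suppose that $V$ is $1$-Lipschitz in $y$, or that Assumption~\ref{ass:family}(ii) holds and $\cK\subseteq\cP_0$. For every sequence $g$ of nonnegative vectors,
\[\sup_{f\in\cF}\Big|\sum_tg_{t,i}f(x_t)V(z_i,y_t)\Big|\le3D_i(g)+\sum_tg_{t,i}\Big(|V(z_i,Q_t)|+\frac\rho N\Big).\]
\end{lemma}
\begin{proof}
For $v\in\R^N$, summation by parts gives $v_{k_t}-\ip v{Q_t}=\sum_{m<N}(v_m-v_{m+1})\xi_{t,m}$. Hence
\begin{equation}\label{eq:abel}
\sup_{f\in\cF}\Big|\sum_tg_{t,i}f(x_t)\big(v_{k_t}-\ip v{Q_t}\big)\Big|\le D_i(g)\sum_{m<N}|v_m-v_{m+1}|.
\end{equation}
For $v=A^V_i$ the last sum is at most $1$, and $\ip v{Q_t}=V(z_i,Q_t)$.

It remains to compare $V(z_i,y_t)$ with $A^V_{ik_t}$. They differ by at most $o_{k_t}$, where $o_k$ is the oscillation of $V(z_i,\cdot)$ on cell $k$. We have $\sum_ko_k\le1$. Also $\ip o{Q_t}\le\rho/N$, because $o_k\le1/N$ in the first case and $Q_{t,k}\le\rho/N$ in the second. Applying \eqref{eq:abel} with $v=o$ and $f=1$ gives $\sum_tg_{t,i}o_{k_t}\le2D_i(g)+\frac\rho N\sum_tg_{t,i}$.
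\end{proof}

\subsection{Bounds for Families of Small Dimension}
Hard rounding is discontinuous, so nearby properties may sort the rounds into different buckets. We use the seed to make this rare.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\cK$ be all histograms in case (i), and the histograms in $\cP_0$ in case (ii). Run Algorithm~\ref{alg:main}, put $P_t=Q_t+U_t/N^2$, and announce $\hat Q_t=P_t/\|P_t\|_1$. Then $\|P_t\|_1\le2$ and $\|\hat Q_t-Q_t\|_1\le2/N$. A user with identification function $V$ predicts $z_i$ for the first $i$ with $\ip{A_i^V}{P_t}\ge0$.

\paragraph{The auditors.} Let $R=4N^3T$. On the span of the matrices $A^V$, consider the linear forms
\[A\mapsto A_{ik}-\tfrac lRA_{ik'}\qquad(i,k,k'\in[N],\ l\in\{-R,\dots,R\}).\]
Any $n$ linear forms on a $d$-dimensional space have at most $(2n+1)^d$ sign patterns in $\{-,0,+\}^n$, by the usual count of faces of a hyperplane arrangement. Choose one matrix $A$ for each pattern. Its auditor outputs the $i$-th unit vector for the first $i$ with $\ip{A_i}{Q+U/N^2}\ge0$, and outputs zero if there is no such $i$. Thus $\log|\cA|=\cO(d_N(\cV)\log T)$. We use the uniform prior.

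Write $\bar A_i=A_i/\|A_i\|_\infty$ for a nonzero row. The pattern determines which rows vanish. In every other row it determines the position and sign of an entry of largest absolute value, and the ratios to that entry up to $1/R$. So if $A$ represents $A^V$, then $\|\bar A_i-\bar A_i^V\|_\infty\le1/R$ for every nonzero row.

\paragraph{Disagreements are rare.} Call round $t$ \emph{close} for $A$ if $|\ip{\bar A_i}{P_t}|\le2/R$ for some nonzero row. In all other rounds, $A$ picks the same bucket as every $V$ that it represents. Each $\bar A_i$ has an entry $\pm1$, and $U_t$ is uniform given the past and $Q_t$. A round is therefore close with conditional probability at most $N\cdot4N^2/R=1/T$. The number $\zeta_A$ of close rounds satisfies $\E\,2^{\zeta_A}\le e$. With probability at least $1-\delta/2$, it is at most $\zeta:=\log_2(2e|\cA|/\delta)$ for all $A$.

\paragraph{Summing over buckets.} Fix $V$, let $g_{t,i}=\ind{p_t=z_i}$ and $n_i=\nu_i(g)$, and let $a$ be the auditor that represents $V$. Put $\zeta_i=\nu_i(g-g^a)$, so that $\sum_i\zeta_i\le2\zeta$. We claim that for $n_i\ge1$,
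\[\frac{D_i(g)^2}{n_i}\le\frac{4D_i(g^a)^2}{1+\nu_i(g^a)}+2\zeta_i.\]
If $\zeta_i\ge n_i$, this follows from $D_i(g)\le n_i$. Otherwise it follows from $1+\nu_i(g^a)\le2n_i$ and $D_i(g)\le D_i(g^a)+\zeta_i$.

Finally, $V(\Gamma(\hat Q_t),\hat Q_t)=0$ and $V(\cdot,Q_t)$ is $\rho$-Lipschitz, so $|V(p_t,Q_t)|\le(2+\rho)/N$. Lemma~\ref{lem:transfer} gives
\[\smcal_{\Gamma,2}(\cF)=\cO\Big(\frac{\rho^2T}{N^2}+\sum_{i:\,n_i\ge1}\frac{D_i(g)^2}{n_i}\Big).\]
Now apply the claim and Lemma~\ref{lem:audit}. Neither high-probability event depends on $V$.
\end{proof}

\subsection{Bounds for All Regular Properties}
Since $\cP_\beta\subseteq\cP_{1/2}$ for $\beta>\frac12$, we may assume $|\beta|\le\frac12$. Put $s=4/(3+2\beta)\in[1,2]$ and let $N=2^n\ge2$.

We use the orthonormal Haar basis. Level $l\ge0$ contains the function $2^{l/2}(\mathbf 1_{I^-}-\mathbf 1_{I^+})$ for each dyadic interval $I$ of length $2^{-l}$, where $I^-$ and $I^+$ are the halves of $I$. We also put the constant function in level $0$. Let $Y^{(l)}$ be the vector of integrals of the level-$l$ functions against $Y$. Every $Y\in\cP_\beta$ satisfies
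\begin{equation}\label{eq:haar}
\|Y^{(l)}\|_2\le\rho\,2^{-\beta l}\qquad\text{for all }l\ge0.
\end{equation}
For $l=0$ the norm is at most $\sqrt2$. For $l\ge1$ and $\beta\le0$, its square is at most $2^l\sum_IY(I)^2\le2^l\max_IY(I)$. For $l\ge1$ and $\beta>0$, each of the $2^l$ entries is at most $\rho2^{-l/2-\beta l}$ in absolute value.

Let $\cK$ be the set of histograms satisfying \eqref{eq:haar}. It is compact and convex. Replacing $Y$ by its histogram preserves the levels $l<n$ and sets the others to zero, so $\cK$ is a valid input to Algorithm~\ref{alg:main}.

A \emph{tracker} is a rule that maps each finite sequence $Q_1,\dots,Q_t\in\cK$ to a number $\gamma_t\in[0,1]$. We build trackers by guessing the mistakes of a perceptron, following the construction of experts in \cite{BPS}.

\begin{lemma}\label{lem:track}
For every $\varepsilon\in[\frac1{2T^2},1]$ there is a set $\cE$ of trackers with $\log|\cE|=\tO(\varepsilon^{-s})$ and the following property. For every $V\in\cV_\lambda$ and $Q_1,\dots,Q_T\in\cK$, some tracker in $\cE$ has $|\gamma_t-\Gamma(Q_t)|\le\varepsilon$ for all $t$.
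\end{lemma}
\begin{proof}
Let $\alpha=\lambda\varepsilon/3$, and let $L$ be the least power of two with $L^{3+2\beta}\ge\alpha^{-2}$. Then $L^2=\cO(\alpha^{-s})$.

\paragraph{A linear representation.} Let $c_l(p)$ be the vector of level-$l$ Haar coefficients of $V(p,\cdot)$. For a histogram $Q$,
\[V(p,Q)=\sum_{l<n}\ip{c_l(p)}{Q^{(l)}}.\]
Boundedness and Lipschitzness in $y$ give $\|c_l(p)\|_2\le2^{-l}$. By Bessel's inequality and Lipschitzness in $p$, the map $c_l$ is $1$-Lipschitz, so $\|c_l'\|_2\le1$ almost everywhere.

At level $l$, cut the range of $p$ into $J_l=\max\{2^l,L^22^{-l}\}$ equal pieces with left endpoints $u_{l,j}$. If $p$ lies in piece $j$, then $c_l(p)=c_l(u_{l,j})+\int_{u_{l,j}}^pc_l'$. Hence $V(p,Q)=\ip{\mathbf v}{\phi(p,Q)}$ in a direct sum of Hilbert spaces indexed by $l<n$, where
\[
\mathbf v_l=\Big(\big(\sqrt{J_l}\,c_l(u_{l,j'})\big)_{j'\in[J_l]},\ c_l'\Big),\qquad
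\phi_l(p,Q)=\Big(\big(\ind{j'=j}\,Q^{(l)}/\sqrt{J_l}\big)_{j'\in[J_l]},\ \mathbf 1_{[u_{l,j},p]}\,Q^{(l)}\Big).
\]
The second components are vector-valued functions in $L_2[0,1]$. By \eqref{eq:haar}, $\|\phi_l\|^2\le2\rho^22^{-2\beta l}/J_l$. Moreover,
\[
\frac{2^{-2\beta l}}{J_l}=\begin{cases}2^{-(1+2\beta)l}&\text{if }2^l\ge L,\\ 2^{(1-2\beta)l}L^{-2}&\text{if }2^l<L.\end{cases}
\]
Both expressions are at most $L^{-1-2\beta}$, the first because $\beta\ge-\frac12$ and the second because $\beta\le\frac12$. So $\|\phi\|^2\le\Psi:=2n\rho^2L^{-1-2\beta}$.

\paragraph{A starting point.} We approximate each $c_l(u_{l,j})$ to within $1/J_l$. If $2^l\ge L$, the zero vector does this. If $2^l<L$, we use a fixed $1/J_l$-net of the unit ball, of size at most $(3J_l)^{2^{l+1}}$. Form $\mathbf v^0$ from these approximations, with zero in place of each $c_l'$. Each level contributes at most $2$ to the squared distance, so $\|\mathbf v^0-\mathbf v\|^2\le2n$. Since $2^lJ_l=L^2$ when $2^l<L$, the logarithm of the number of possible $\mathbf v^0$ is at most $2nL^2\log(3L^2)$.

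\paragraph{Corrections.} Let $\mathcal G=\alpha\mathbb Z\cap[0,1]$ and start from $\mathbf v'=\mathbf v^0$. In round $t$, as long as some $p\in\mathcal G$ has $|\ip{\mathbf v-\mathbf v'}{\phi(p,Q_t)}|>\alpha$, add $\pm(\alpha/\Psi)\phi(p,Q_t)$ to $\mathbf v'$, using the sign of that inner product. Each update lowers $\|\mathbf v-\mathbf v'\|^2$ by at least $\alpha^2/\Psi$. The total number of updates is therefore at most $2n\Psi/\alpha^2\le4n^2\rho^2L^2$.

After the updates of round $t$, output the first $\gamma_t\in\mathcal G$ that minimizes $|\ip{\mathbf v'}{\phi(\gamma_t,Q_t)}|$. Some point of $\mathcal G$ is within $\alpha$ of $\Gamma(Q_t)$, so the minimum is at most $2\alpha$. Hence $|V(\gamma_t,Q_t)|\le3\alpha$, and \eqref{eq:slope} gives $|\gamma_t-\Gamma(Q_t)|\le\varepsilon$.

These outputs can be reproduced without knowing $V$, given $\mathbf v^0$ and the list of updates. Each update is described by a round, a point of $\mathcal G$ and a sign. Let $\cE$ contain one tracker for each $\mathbf v^0$ and each list of length at most $4n^2\rho^2L^2$. Then $\log|\cE|=\tO(L^2)$.
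\end{proof}

We combine trackers of different accuracies by chaining, in the spirit of \cite{RST}. Soft rounding plays the role that smooth best responses play in \cite{RS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $h=\lceil\log_2T\rceil$. For $0\le k\le h$, let $\cE_k$ be the trackers of Lemma~\ref{lem:track} for $\varepsilon=2^{-k}/N$. A level-$k$ auditor is given by trackers $\gamma^k\in\cE_k$ and $\gamma^{k-1}\in\cE_{k-1}$, and outputs
\[g_t^k=\frac{2^k}{21}\big(w(\gamma_t^k)-w(\gamma_t^{k-1})\big),\qquad\text{where }w=(w_1,\dots,w_N).\]
For $k=0$ the second tracker and the second term are omitted. The output is replaced by zero if its $\ell_1$ norm exceeds $1$. The prior is uniform over levels and uniform within each level, so a level-$k$ auditor has $\log(1/\pi_a)=\tO((2^kN)^s)$. Run Algorithm~\ref{alg:main} and announce $Q_t$.

\paragraph{Chaining.} Fix $V\in\cV_\lambda$, and write $w_{t,i}=w_i(\Gamma(Q_t))$ and $\nu_i=\sum_tw_{t,i}$. At each level choose a tracker that is accurate on the realized forecasts. The function $\log w_i$ is $2N$-Lipschitz, and $e^{2x}-1\le7x$ on $[0,1]$. Therefore
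\[|w_i(\gamma_t^k)-w_{t,i}|\le7\cdot2^{-k}w_{t,i}.\]
It follows that $|g_{t,i}^k|\le w_{t,i}$. In particular these outputs are never replaced by zero, and $\nu_i(g^k)\le\nu_i$. Telescoping gives $D_i(w)\le21\sum_k2^{-k}D_i(g^k)+7$. By Minkowski's inequality and Lemma~\ref{lem:audit}, with probability at least $1-\delta/2$,
\[
\Big(\sum_i\frac{D_i(w)^2}{1+\nu_i}\Big)^{1/2}
=\tO\Big(\sum_{k=0}^h2^{-k}\sqrt{NC^2+(2^kN)^s+\log\tfrac1\delta}\Big)
=\tO\Big(\sqrt{NC^2+N^s+\log\tfrac1\delta}\Big).
\]
The last step uses $s\le2$.

Let $B_i=\sup_f|\sum_tw_{t,i}f(x_t)V(z_i,y_t)|$. By \eqref{eq:slope}, $\sum_iw_{t,i}V(z_i,Q_t)^2=\cO(N^{-2})$ for each $t$. Lemma~\ref{lem:transfer} and Cauchy--Schwarz now give
\begin{equation}\label{eq:fractional}
\sum_i\frac{B_i^2}{1+\nu_i}=\tO\Big(\frac T{N^2}+NC^2+N^s+\log\frac1\delta\Big).
\end{equation}

\paragraph{The user's coins.} Let $\ell=\log(T/\delta)$ and $n_i=|\{t:p_t=z_i\}|$. Fix $i$ and put $\kappa_t=(\ind{p_t=z_i}-w_{t,i})V(z_i,y_t)$. For the analysis only, run two weighted learners on the outcomes $\pm\kappa_t$ with weights $|\kappa_t|$, and call their outputs $q_t^\pm$. Lemma~\ref{lem:weighted} gives
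\[\sup_{f\in\cF}\Big|\sum_tf(x_t)\kappa_t\Big|\le\max_\pm\Big|\sum_tq_t^\pm\kappa_t\Big|+C\sqrt{n_i+\nu_i}.\]
Condition on the past, $x_t$, $Q_t$ and $y_t$. Each of $q_t^+\kappa_t$, $q_t^-\kappa_t$ and $\ind{p_t=z_i}-w_{t,i}$ then has mean zero, variance at most $w_{t,i}$ and absolute value at most $1$. By Lemma~\ref{lem:freedman}, with probability at least $1-\delta/2$ their three sums are $\cO(\sqrt{\nu_i\ell}+\ell)$ in absolute value, for all $i$.

If $n_i\ge\ell$, the third sum shows that $1+\nu_i=\cO(n_i)$. Bucket $i$ then contributes $\cO(B_i^2/(1+\nu_i)+C^2+\ell)$ to $\smcal_{\Gamma,2}(\cF)$. If $n_i<\ell$, it contributes at most $\ell$. With \eqref{eq:fractional}, this yields
\[\smcal_{\Gamma,2}(\cF)=\tO\Big(\frac T{N^2}+N^s+N\big(C^2+\log\tfrac1\delta\big)\Big).\]
Take $N=\Theta(T^{1/(2+s)})=\cO(T^{1/3})$, and note that $s/(2+s)=2/(5+2\beta)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}
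Let $K\le M$ be powers of two. For $\beta\le\frac12$ take $M=K=\Theta(T^{1/(5+2\beta)})$. For $\beta>\frac12$ take $M=\Theta(T^{1/3})$ and $K=1$. In both cases $MK=\Theta(T^{E(\beta)})$.

The contexts $x_t=(i_t,j_t)$ cycle through $[M]\times[K]$. The class $\cF$ consists of the Walsh functions of $i$ and those of $j$. These are the $\pm1$-valued parities of subsets of the binary digits of $i-1$, or of $j-1$. Thus $|\cF|\le M+K$.

\subsection{Multicalibration Forces Accuracy}
The following lemma adapts the Walsh expansion argument of \cite{CLNRa}.

\begin{lemma}\label{lem:accuracy}
Let $V\in\cV_{1/4}$. Suppose $\Gamma(Y_t)=\gamma(i_t)$ for all $t$, or $\Gamma(Y_t)=\gamma(j_t)$ for all $t$, where $\gamma$ is nondecreasing. Then
\[\E\sum_t|p_t-\Gamma(Y_t)|\le12(1+\log_2M)\,\E\,\mcal_{\Gamma,1}(\cF).\]
\end{lemma}
\begin{proof}
We treat the first case; the second is the same. For each $p$,
\[\operatorname{sign}(p-\gamma(i))=\ind{\gamma(i)<p}+\ind{\gamma(i)\le p}-1\]
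is a signed sum of three indicators of prefixes of $[M]$. A prefix is a disjoint union of dyadic intervals, at most one at each depth $l=0,\dots,\log_2M$. The indicator of a depth-$l$ interval has the form $2^{-l}\sum_{f\in\mathcal W_l}\pm f$, where $\mathcal W_l$ is the set of $2^l$ Walsh functions of the first $l$ digits. Therefore
\begin{align*}
\sum_t\operatorname{sign}(p_t-\gamma(i_t))V(p_t,y_t)
&\le3\sum_l2^{-l}\sum_{f\in\mathcal W_l}\sum_p\Big|\sum_{t:\,p_t=p}f(x_t)V(p,y_t)\Big|\\
&\le3(1+\log_2M)\,\mcal_{\Gamma,1}(\cF).
\end{align*}
Given the past, $y_t$ is independent of $p_t$. Take expectations and apply \eqref{eq:slope}.
\end{proof}

\subsection{The Hard Instances}
\paragraph{Orthogonal oscillations.} If $\beta\le0$, let $\theta=1$ and let $B$ be the least power of two that is at least $K^{1+2\beta}$. If $\beta>0$, let $\theta=K^{-\beta}$ and $B=K$. In both cases $B\le K$ and $\theta/\sqrt B=\Theta(K^{-1/2-\beta})$.

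Let $H$ be the Kronecker product of a $B\times B$ Hadamard matrix with the identity of order $K/B$. Then $HH^\top=BI$. Each row and column has $B$ nonzero entries, all equal to $\pm1$ and spaced $K/B$ apart.

Cut $[0,\frac12]$ into $K$ equal segments. Let $\varphi_k(y)=\sin(4\pi Ky)$ on segment $k$ and $\varphi_k=0$ elsewhere, and put $\chi_j=\sum_kH_{jk}\varphi_k$. Let $R_j$ be the distribution with density $\frac{2K}B(1+\theta\chi_j)$ on the $B$ segments with $H_{jk}\ne0$. Since $\int\varphi_k=0$ and $\int\varphi_k^2=\frac1{4K}$,
\begin{equation}\label{eq:orth}
\ip{\chi_{j'}}{R_j}=\tfrac\theta2\,\ind{j=j'}.
\end{equation}

\paragraph{Prescribing two moments.} Let $u(y)=(y+y^2)/2$. Fix three distinct translates $G_1,G_2,G_3$ of a distribution with a Lipschitz density on $\R$, all supported in $[\frac12,1]$. The points $(\E_{G_l}y,\E_{G_l}u)$ lie on a parabola, so they are affinely independent. Let $(a_0,b_0)$ be their centroid. For $\epsilon_0>0$ and a target $(a,b)$, there are unique weights $\alpha_1,\alpha_2,\alpha_3$ for which
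\[Y(j,a,b)=\epsilon_0R_j+\epsilon_0\,\mathrm{Unif}[\tfrac12,1]+\sum_{l=1}^3\alpha_lG_l\]
has mass $1$, mean $a$, and $\ip u{Y(j,a,b)}=b$. The weights are affine in $(a,b)$, with slopes that are absolute constants. They tend to $\frac13$, uniformly in $R_j$, as $\epsilon_0\to0$ and $(a,b)\to(a_0,b_0)$. Fix absolute constants $\epsilon_0,c_0\in(0,1)$ such that all weights are at least $\frac14$ whenever $|a-a_0|,|b-b_0|\le2c_0$.

These distributions lie in $\cP_\beta$ once $\rho$ exceeds an absolute constant.
\begin{itemize}
\item For $\beta>0$, the density is $2\epsilon_0(1+K^{-\beta}\chi_j)$ plus an $\cO(1)$-Lipschitz function. Since $|\chi_j|\le1$ and $\chi_j$ is $4\pi K$-Lipschitz, the density is $\beta$-H\"older with constant $\cO(1)$.
\item For $\beta\le0$, all components other than $R_j$ have bounded densities. An interval $I$ satisfies $R_j(I)\le2|I|+2/B$ and $R_j(I)\le4K|I|/B$. Use the first bound if $|I|\ge1/K$ and the second otherwise. This gives $R_j(I)\le4|I|^{1+2\beta}$.
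\end{itemize}

\paragraph{The label distributions.} Set
\[\mu=\frac{c_0}{100M\sqrt{10B\log T}},\qquad \Delta=\frac{\epsilon_0\mu\theta}2,\qquad a_i=a_0+\frac{c_0i}M,\qquad b_j=b_0+\frac{c_0j}K.\]
Our choices of $M$ and $K$ give
\begin{equation}\label{eq:Delta}
T\Delta^2=\Theta(MK/\log T).
\end{equation}
For $\tau\in\{\pm1\}^{M\times K}$, instance $\tau$ uses $Y_t=Y(j,\,a_i+\tau_{ij}\Delta,\,b_j)$ at context $(i,j)$. Write $\E_\tau$ for expectation on this instance.

Flipping $\tau_{ij}$ changes only the weights $\alpha_l$ at that context, each by $\cO(\Delta)$. The weights are at least $\frac14$, so the KL divergence is $\cO(\Delta^2)$ per visit. There are at most $\lceil T/(MK)\rceil$ visits. By \eqref{eq:Delta} and Pinsker's inequality, for large $T$ the laws of the labels and forecasts under the two instances are within total variation distance $\frac12$.

\paragraph{The properties.} For $\sigma\in\{\pm1\}^K$ let $h_\sigma=\mu\sum_j\sigma_j\chi_j$. Then $|h_\sigma|\le\mu B\le1$. By \eqref{eq:orth}, $\ip{h_\sigma}{Y_t}=\sigma_{j_t}\Delta$ on every instance.

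Call $\sigma$ \emph{good} if $\|H^\top\sigma\|_\infty\le\sqrt{10B\log T}$. Call $\tau$ good if all its rows $\tau_i$ are good. By Hoeffding's inequality, a uniform $\sigma$ or $\tau$ fails to be good with probability at most $2MKT^{-5}\le2T^{-4}$. For good $\sigma$, the function $h_\sigma$ is $\frac14$-Lipschitz, is bounded by $c_0/(100M)$, and vanishes at $0$ and $1$. We use two families of properties.
\begin{itemize}
\item For good $\sigma$, and for $\sigma=0$ with $h_0=0$, let $V^\sigma(p,y)=\frac12(p-u(y)-h_\sigma(y))$. The function $u+h_\sigma$ increases from $0$ to $1$ and is $2$-Lipschitz, so $V^\sigma\in\cV_{1/4}$. It identifies $\Gamma^\sigma(Q)=\ip{u+h_\sigma}Q$. On every instance, $\Gamma^\sigma(Y_t)=b_{j_t}+\sigma_{j_t}\Delta$. This is increasing in $j_t$ because $2\Delta<c_0/K$.
\item For good $\tau$, let $V_\tau(p,y)=\frac12(p-y+\bar h_\tau(p,y))$. Here $\bar h_\tau(a_i,\cdot)=h_{\tau_i}$ for $i\in[M]$, and $\bar h_\tau$ is linear in $p$ between these points and constant in $p$ beyond them. It is $\frac1{50}$-Lipschitz in $p$, and $y-\bar h_\tau(p,y)$ increases from $0$ to $1$ in $y$. So $V_\tau\in\cV_{1/4}$. On instance $\tau$ we have $V_\tau(a_{i_t},Y_t)=0$, and hence $\Gamma_\tau(Y_t)=a_{i_t}$.
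\end{itemize}
Thus Lemma~\ref{lem:accuracy} applies on instance $\tau$ to $\Gamma_\tau$ and to every $\Gamma^\sigma$.

\subsection{No Forecast Is Accurate for All the Properties}
\begin{proposition}\label{prop:core}
For large $T$ and every forecaster, there are a good $\tau$ and a property $\Gamma$, equal to $\Gamma_\tau$ or to some $\Gamma^\sigma$, such that
\[\frac1T\sum_t\E_\tau|\Gamma(Q_t)-\Gamma(Y_t)|\ge\frac\Delta{10}.\]
\end{proposition}
\begin{proof}
Let $\varepsilon$ be the largest value of the left side over these pairs $(\tau,\Gamma)$. The law of the forecasts depends on $\tau$ but not on $\Gamma$.

\paragraph{The forecast contains the oscillation.} Let $X_t=\mu\ip{\chi_{j_t}}{Q_t}$. Since $\Gamma^\sigma(Q)-\Gamma^0(Q)=\ip{h_\sigma}Q$, for good $\sigma$ and $\tau$ we have
\[\frac1T\sum_t\E_\tau\big|\ip{h_\sigma}{Q_t}-\sigma_{j_t}\Delta\big|\le2\varepsilon.\]
For fixed $Q_t$, the average of $\sigma_{j_t}(\ip{h_\sigma}{Q_t}-\sigma_{j_t}\Delta)$ over all $\sigma\in\{\pm1\}^K$ is $X_t-\Delta$. Averaging the display over $\sigma$ therefore gives, for every good $\tau$,
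\begin{equation}\label{eq:first}
\frac1T\sum_t\E_\tau|X_t-\Delta|\le2\varepsilon+\cO(T^{-4}).
\end{equation}

\paragraph{The forecast nearly satisfies a hidden linear equation.} For any $\tau$ define
\[Z_t(\tau)=a_{i_t}-\E_{y\sim Q_t}[y]+\mu\sum_j\tau_{i_tj}\ip{\chi_j}{Q_t},\]
so that $|Z_t(\tau)|\le2$. For good $\tau$ we have $Z_t(\tau)=2V_\tau(a_{i_t},Q_t)$. By \eqref{eq:slope}, $|Z_t(\tau)|\le2|\Gamma_\tau(Q_t)-a_{i_t}|$. Hence
\begin{equation}\label{eq:second}
\frac1T\sum_t\E_\tau|Z_t(\tau)|\le2\varepsilon.
\end{equation}

\paragraph{The two facts are incompatible.} We finish with Assouad's argument \cite{Ass}. Put $\Lambda_t(\tau)=|Z_t(\tau)|+|X_t-\Delta|$. Let $\tau'$ be $\tau$ with entry $(i_t,j_t)$ flipped. For every value of $Q_t$ we have $|Z_t(\tau)-Z_t(\tau')|=2|X_t|$, and so
\[\Lambda_t(\tau)+\Lambda_t(\tau')\ge2|X_t|+2|X_t-\Delta|\ge2\Delta.\]
Integrate this against the minimum of the two laws of $Q_t$, which has mass at least $\frac12$. We get $\E_\tau\Lambda_t(\tau)+\E_{\tau'}\Lambda_t(\tau')\ge\Delta$. The average of $\E_\tau\Lambda_t(\tau)$ over all $t$ and $\tau$ is therefore at least $\Delta/2$. By \eqref{eq:first} and \eqref{eq:second}, it is at most $4\varepsilon+\cO(T^{-4})$. Since $\Delta\ge1/T$ for large $T$, we conclude that $\varepsilon\ge\Delta/10$.
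\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Under either rounding rule, $\E|p_t-\Gamma(Q_t)|\le c_1/N$ for an absolute constant $c_1$.

If $c_1/N\le\Delta/20$, the pair from Proposition~\ref{prop:core} has $\E\sum_t|p_t-\Gamma(Y_t)|\ge T\Delta/20$.

Otherwise the grid is too coarse. Choose $a\in[a_0-c_0,a_0+c_0]$ at distance at least $c_0/(2N)$ from the grid. Use $Y_t=Y(1,a,b_0)$ in every round, with $V(p,y)=(p-y)/2$. Then $\sum_t|p_t-\Gamma(Y_t)|\ge c_0T/(2N)=\Omega(T\Delta)$.

In both cases Lemma~\ref{lem:accuracy} gives $\E\,\mcal_{\Gamma,1}(\cF)=\Omega(T\Delta/\log T)$. By \eqref{eq:Delta}, $T\Delta=\Theta(T^{(1+E(\beta))/2}/\sqrt{\log T})$, which proves the first bound. The second follows from $\E\,\mcal_{\Gamma,2}(\cF)\ge(\E\,\mcal_{\Gamma,1}(\cF))^2/T$.
\end{proof}

\appendix
\section{Appendix}
\begin{lemma}[Freedman's inequality]\label{lem:freedman}
Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le1$, and let $v$ be the sum of their conditional variances. With probability at least $1-\delta$,
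\[\Big|\sum_tX_t\Big|=\cO\Big(\sqrt{v\log(T/\delta)}+\log(T/\delta)\Big).\]
\end{lemma}
\begin{proof}
For each fixed $\eta\in(0,1]$, the form of Freedman's inequality in \cite{BLLRS} gives $|\sum_tX_t|\le\eta v+\eta^{-1}\log(2/\delta')$ with probability at least $1-\delta'$. Take a union bound over $\eta\in\{2^{-l}:0\le l\le\lceil\log_2T\rceil\}$. Since $v\le T$, one of these values is within a factor $2$ of $\min\{1,\sqrt{\log(T/\delta)/v}\}$, and that value gives the bound.
\end{proof}

\end{document}
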